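# Learning Misspecified Linear Models in $L^p$: A Computational Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

An oracle inequality guarantees that an estimator is nearly as close to the regression function as the best member of a possibly wrong model. For linear models, least squares gives such a guarantee in $L^2$. Distribution shift calls for other $L^p$ norms, and there the general procedures take exponential time. We determine the exponents for which the optimal leading constant is attainable in polynomial time. Assuming subexponential hardness of learning parity with noise, they are exactly the even integers. For every $p<2$ we rule out much more: no polynomial-time algorithm attains any constant, and under the strongest form of the assumption none attains the factor $2^{(\log d)^{0.99}}$ in dimension $d$. The lower bounds allow improper estimators and have unconditional counterparts for statistical query algorithms.

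## 1 Introduction

A regression model is rarely exactly right, and it is often used on inputs distributed differently from its training data. Misspecification calls for guarantees relative to the best model in the class. Distribution shift calls for norms other than $L^2$: the worst mean absolute error over a Rényi ball of test distributions is an $L^p$ error up to constants, where $p$ is conjugate to the order of the divergence. In this work, we ask which of these guarantees an efficient algorithm can provide.

Let $(X,Y)\sim P$, where $X\in\mathbb R^d$, $\|X\|_2\le1$ and $|Y|\le1$. Write $f_0(x)=\mathbb E[Y\mid X=x]$ and $f_\theta(x)=\langle\theta,x\rangle$, and let $\Theta$ be the Euclidean unit ball. We assume nothing else about $P$. Given an i.i.d. sample and a fixed $p\in[1,\infty)$, we seek a function $\hat f$, not necessarily linear, with
$$
\|\hat f-f_0\|_p\le C\inf_{\theta\in\Theta}\|f_\theta-f_0\|_p+\varepsilon, \tag{1}
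$$
where the norms are those of $L^p(P)$. Minimizing the convex objective $\mathbb E|Y-f_\theta(X)|^p$ does not solve this problem. When labels are noisy and $p\ne2$, that objective does not target the conditional mean.

Statistically, problem (1) behaves in the same way for all $p$. The smallest attainable $C$ is the norm $c_p\in[1,2]$ of the centering operator on $L^p$, and polynomially many samples suffice to attain it (Section 3). Our main results show that the computational picture is very different.

- If $p$ is an even integer, a kernel method attains $C=c_p$ in polynomial time from $O(\varepsilon^{-2p})$ samples (Theorem 1).
- For every other $p$, attaining $C=c_p$ in polynomial time would give a $2^{O(m^{2/3})}$-size circuit for learning $m$-bit parities with noise (Theorem 2).
- For $1\le p<2$, the hardness extends to nearly polynomial factors $C$ (Theorem 3).

Thus the optimal constant is efficiently attainable in $L^2$ and $L^4$, but not in $L^3$. The best efficient factor is $1$ at $p=2$ and is unbounded at $p=1.99$. Among Rényi balls, the $\chi^2$ ball admits an efficient constant-factor guarantee, while no ball of higher order does (Corollary 1).

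**Related Work.** Aggregation in $L^2$ is well understood and allows leading constant one [26]. For density estimation in $L^1$, the minimum distance method has constant three [8], and Bousquet, Kane and Moran [4] show that two is optimal for improper estimators. The closest work to ours is Goldenshluger's [13]. He proves $L^p$ oracle inequalities with constant three in the white noise model, and treats convex aggregation by searching a net whose size is exponential in the dimension. Amortila, Cao and Krishnamurthy [1] study covariate shift when the misspecification is uniformly small. Their estimator appears intractable, and they raise the computational cost of such guarantees as an open direction. We study that cost when, as in [13], the same norm appears on both sides of the inequality. We know of no earlier computational lower bound for (1).

Even integers are also exceptional in estimating the $L^p$ norm of a signal [17] and in sketching $\ell_p$ norms [18]. Those results concern information rather than computation.

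Our upper bound uses defensive forecasting [27] to make residuals uncorrelated with a family of tests, in the spirit of outcome indistinguishability [14]. The tests have the form of the probe functions in [13]. Our lower bounds follow a known plan: approximate a function that has no low-degree component by one of low degree, and use monomials as features [6, 9]. We measure degree by matrix rank over a finite field. The relevant Fourier analysis goes back to Delsarte [7] and has been used in communication complexity [23, 25]. The idea of giving noisy parity examples extra structure by syndrome decoding comes from Bangachev, Bresler, Tiegel and Vaikuntanathan [2]. We apply it with Gabidulin's rank-metric codes [12].

**Notation.** We write $\psi(w)=\operatorname{sign}(w)|w|^{p-1}$, with $\psi(0)=0$. Constants in $O(\cdot)$ and $\asymp$ may depend on $p$. The field with $q$ elements is $\mathbb F_q$, and $\binom ij_q$ is the number of $j$-dimensional subspaces of $\mathbb F_q^i$.

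## 2 Formulation

An algorithm has *factor* $C=C(d)$ if, for every $d$, $\varepsilon\in(0,1)$ and $P$, it returns $\hat f:\mathbb R^d\to[-1,1]$ satisfying (1) with probability at least $2/3$. Its sample size may depend only on $d$ and $\varepsilon$. It runs in *polynomial time* if training and evaluating $\hat f$ both take time polynomial in $d$ and $1/\varepsilon$.

The benchmark for $C$ is
$$
c_p:=\sup_\xi\frac{\|\xi-\mathbb E\xi\|_p}{\|\xi\|_p}\in[1,2],
$$
where $\xi$ ranges over bounded nonzero random variables. We have $c_1=2$ and $c_2=1$. For $1<p<\infty$, Franchetti [11] (see also [20, 22]) shows that a two-valued $\xi$ attains the supremum and that
$$
c_p=\max_{0<x<1}\big(x^{p-1}+(1-x)^{p-1}\big)^{1/p}\big(x^{\frac1{p-1}}+(1-x)^{\frac1{p-1}}\big)^{1-1/p}.
$$
The equality case of Hölder's inequality then gives $c_p>1$ for $p\neq2$. Both our algorithms and one of our lower bounds use the following dual form of this constant.

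**Lemma 1.** *For $p>1$, there is $\kappa\in[1,4^p]$ such that for all $u,w\in\mathbb R$,*
$$
|u|^p-c_p^p|u-w|^p\le\kappa\,\psi(w)\,u. \tag{2}
$$

The proof is in Appendix A. Taking $u=f_0-\hat f$ and $w=f_\theta-\hat f$ shows that an estimator attains $c_p$ once its residual has small correlation with each test $\psi(f_\theta-\hat f)$. The function $\psi$ is a polynomial exactly when $p$ is an even integer, and this is the source of the dichotomy.

### 2.1 Examples

**Example 1 (Covariate shift).** For $\alpha\in(1,\infty]$ and $\Gamma>1$, define the worst-case error over a Rényi ball of covariate distributions,
$$
\mathcal R_\alpha(f):=\sup\big\{\mathbb E_Q|f-f_0| : \|dQ/dP\|_\alpha\le\Gamma\big\}.
$$
Let $1/p+1/\alpha=1$ and $Z=|f-f_0|$. Duchi and Namkoong [10, Lemma 1] give the dual formula
$$
\mathcal R_\alpha(f)=\inf_{\eta\in\mathbb R}\{\Gamma\|(Z-\eta)_+\|_p+\eta\}.
$$
For $\alpha=\infty$, this is the formula for conditional value-at-risk [21]. The objective equals $\Gamma\|Z\|_p$ at $\eta=0$. It is at least $\|Z\|_p$ for $\eta\ge0$, and at least $(\Gamma-1)\|Z-\eta\|_p\ge(\Gamma-1)\|Z\|_p$ for $\eta<0$. Hence
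$$
\min\{1,\Gamma-1\}\,\|f-f_0\|_p\le\mathcal R_\alpha(f)\le\Gamma\|f-f_0\|_p. \tag{3}
$$

**Example 2 (Convex aggregation).** Suppose we wish to compete with convex combinations of $d$ predictors with values in $[-1,1]$. Dividing the predictions and labels by $\sqrt d$ reduces this task to (1). Conversely, our lower bounds only use a comparator with $\|\theta\|_1\le1$, which is a convex combination of the coordinate functions and their negatives. Theorems 2–4 therefore apply to convex aggregation as well.

## 3 Convergence Guarantees

We first record what is possible with unlimited computation.

**Proposition 1.** *For every $p\in[1,\infty)$, some algorithm has factor $c_p$ and uses $\operatorname{poly}(d,1/\varepsilon)$ samples. No algorithm has a constant factor smaller than $c_p$.*

Appendix B.2 gives the proof, which uses a net of exponential size. For even $p$, a kernel can replace the net. Define functions $f_1,\dots,f_n$ recursively. With $\hat y_j=f_j(X_j)$, let
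$$
S_i(x,y)=\sum_{j<i}(Y_j-\hat y_j)\big(\langle X_j,x\rangle+\hat y_jy\big)^{p-1}.
$$
Set $f_i(x)=1$ if $S_i(x,1)\ge0$. Otherwise, set $f_i(x)=-1$ if $S_i(x,-1)\le0$. In the remaining case $S_i(x,\cdot)$ changes sign on $[-1,1]$, and $f_i(x)$ is the first point $y$ found by bisection with $|S_i(x,y)|\le1$. The estimator is $\hat f=\frac1n\sum_{i=1}^nf_i$.

**Theorem 1.** *Let $p$ be an even integer. With probability at least $1-\delta$,*
$$
\|\hat f-f_0\|_p\le c_p\inf_{\theta\in\Theta}\|f_\theta-f_0\|_p+8\left(\frac{2+\sqrt{2\log(1/\delta)}}{\sqrt n}\right)^{1/p}.
$$
*Training and evaluating $\hat f$ take $O(n^2(d+\log n))$ arithmetic operations.*

We prove the theorem in Appendix B.1.

## 4 Lower Bounds

In learning parity with noise (LPN) in dimension $m$, a secret $s\in\mathbb F_2^m$ is drawn uniformly. Each example is a pair $(a,y)$, where $a\in\mathbb F_2^m$ is uniform and $y$ is $(-1)^{\langle s,a\rangle}$, flipped independently with probability $1/4$. The task is to find $s$.

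**Assumption A.** *There is $\zeta\in(2/3,1)$ such that, for all large $m$, no randomized circuit of size $2^{m^\zeta}$ solves LPN in dimension $m$ with probability at least $1/2$.*

The fastest known algorithms take time $2^{\Theta(m/\log m)}$ [3], which is consistent with the assumption for every $\zeta<1$. All our lower bounds use binary labels, a known covariate distribution, and accuracy $\varepsilon=d^{-2}$.

### 4.1 Lower bounds for the optimal constant

**Theorem 2.** *Let Assumption A hold and $p\in[1,\infty)$. A polynomial-time algorithm with factor $c_p$ exists if and only if $p$ is an even integer.*

For $p>2$, we start from an instance on which (2) is an equality and add a small multiple of a high-degree parity to the regression function. An efficient learner cannot detect the parity. Because $\psi$ is not a polynomial, the parity correlates with the test in (2), and this pushes the approximation ratio above $c_p$. The proof is in Appendix C.

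### 4.2 Lower bounds for arbitrary constants

**Theorem 3.** *Let Assumption A hold and $1\le p<2$. For every $0<\nu<3-2/\zeta$, no polynomial-time algorithm has factor $2^{(\log_2d)^\nu}$.*

If the assumption holds for all $\zeta<1$, then every $\nu<1$ is covered.

The proof, also in Appendix C, rests on one function of a random square matrix over $\mathbb F_q$. If the kernel has dimension $i$, the function takes the value $\prod_{l=1}^i(1-q^l)$. Its Fourier transform is supported on invertible matrices, so it is orthogonal to every function with low-rank spectrum. However, its size is about $q^{i^2/2}$ on an event of probability about $q^{-i^2}$. For $p<2$, its $L^p$ mass therefore lies on small kernels, where it agrees with a function of low-rank spectrum.

Combining Theorems 1 and 3 with (3) gives a statement about distribution shift.

**Corollary 1.** *Fix $\Gamma>1$, and consider the guarantee*
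$$
\mathcal R_\alpha(\hat f)\le K\inf_{\theta\in\Theta}\mathcal R_\alpha(f_\theta)+\varepsilon,
$$
*with $K$ independent of $d$. It is attainable in polynomial time for $\alpha\in\{2,\frac43,\frac65,\dots\}$. Under Assumption A, it is not attainable in polynomial time for any $\alpha\in(2,\infty]$.*

### 4.3 Unconditional lower bounds

A statistical query algorithm [16] accesses $P$ only by submitting functions $\phi(x,y)\in[-1,1]$ and receiving $\mathbb E\phi(X,Y)$ up to a tolerance $\tau$. For these algorithms we need no assumption.

**Theorem 4.** *Suppose $p$ is not an even integer. There is $K=K(p)$ with the following property. For every $\beta\ge1$ and infinitely many $d$, no algorithm making $d^\beta$ statistical queries of tolerance $d^{-\beta}$ guarantees (1) with probability $2/3$ for $\varepsilon=d^{-2}$ and*
$$
C=\begin{cases}d^{1/(K\beta^2)}&\text{if }p<2,\\ c_p+2^{-K\beta}&\text{if }p>2.\end{cases}
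$$

In particular, when $p<2$, every statistical query algorithm of polynomial complexity loses a polynomial factor in the dimension. Appendix C.1 contains the proof.

## 5 Discussion and further work

Theorem 2 classifies the exponents for which the optimal oracle inequality is efficiently attainable. The classification for arbitrary constants is incomplete. When $p>2$ is not even, we do not know whether some constant larger than $c_p$ is attainable in polynomial time. The construction behind Theorem 3 does not extend to this range, because its $L^p$ mass moves to the largest kernels.

Several quantitative questions also remain. We have not optimized the rate $n^{-1/(2p)}$ in Theorem 1, and we do not know whether the exponent $1/\beta^2$ in Theorem 4 is tight. Our hard covariate distributions are algebraic, and it would be useful to identify weak conditions on the design that make the problem tractable for all $p$.

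## A Proof of Lemma 1

As in Móri [20], we work with two-point distributions. Let $h(u)=|u|^p-c_p^p|u-1|^p$. The definition of $c_p$, applied to $\xi=Z-1$, gives $\mathbb Eh(Z)\le0$ for every bounded $Z$ with mean zero. If $Z$ takes two values $a>0>b$, this inequality reads $h(a)/a\le h(b)/b$.

Set $\kappa=\sup_{a>0}h(a)/a$. Since also $h(0)<0$, we have $h(u)\le\kappa u$ for all $u$. Moreover, $1=h(1)\le\kappa\le-h(-1)\le4^p$. For $w\ne0$, substituting $u/w$ for $u$ and multiplying by $|w|^p$ gives (2). For $w=0$, inequality (2) follows from $c_p\ge1$. ∎

## B Proof of Upper Bounds

Both upper bounds use the same conversion from sequential predictions to an estimator.

**Lemma 2.** *Let $p>1$, and let each $f_i:\mathbb R^d\to[-1,1]$, $i\ge1$, depend only on the first $i-1$ examples. Define*
$$
Z_i(\theta)=\psi\big(f_\theta(X_i)-f_i(X_i)\big)\big(Y_i-f_i(X_i)\big).
$$
*Fix $\theta\in\Theta$ and $R\ge0$, and suppose $\sum_{i\le n}Z_i(\theta)\le R$ almost surely. With probability at least $1-\delta$, the average $\hat f=\frac1n\sum_if_i$ satisfies*
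$$
\|\hat f-f_0\|_p\le c_p\|f_\theta-f_0\|_p+4\left(\frac{R+2^p\sqrt{2n\log(1/\delta)}}n\right)^{1/p}.
$$

*Proof.* Apply (2) with $u=f_0-f_i$ and $w=f_\theta-f_i$, and integrate. This gives
$$
\|f_i-f_0\|_p^p\le c_p^p\|f_\theta-f_0\|_p^p+\kappa\,\mathbb E[Z_i(\theta)\mid\text{first }i-1\text{ examples}].
$$
Since $|Z_i(\theta)|\le2^p$, the Azuma–Hoeffding inequality bounds the sum of the conditional expectations by $R+2^p\sqrt{2n\log(1/\delta)}$ with probability $1-\delta$. Average over $i$, use convexity of $\|\cdot\|_p^p$,, and take $p$th roots. ∎

### B.1 Proof of Theorem 1

Let $\Phi(x,y)=(x,y)^{\otimes(p-1)}$ and $M_i=\sum_{j\le i}(Y_j-\hat y_j)\Phi(X_j,\hat y_j)$. Then $S_i(x,y)=\langle M_{i-1},\Phi(x,y)\rangle$ and $\|\Phi\|_2^2\le2^{p-1}$. In each of the three cases defining $f_i$, we have $(Y_i-\hat y_i)S_i(X_i,\hat y_i)\le2$. Therefore
$$
\|M_i\|_2^2\le\|M_{i-1}\|_2^2+4+2^{p+1},\qquad\text{so}\qquad\|M_n\|_2^2\le2^{p+2}n.
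$$
Because $p$ is even, $\psi(f_\theta(x)-y)=\langle\Phi(\theta,-1),\Phi(x,y)\rangle$. Hence
$$
\sum_iZ_i(\theta)=\langle\Phi(\theta,-1),M_n\rangle\le2^{p+1}\sqrt n.
$$
Lemma 2, applied to the best $\theta$, gives the bound.

For a given $x$, the coefficients of all the polynomials $S_i(x,\cdot)$ can be computed in $O(nd)$ operations. They have size $O(n)$, so each bisection takes $O(\log n)$ steps. ∎

### B.2 Proof of Proposition 1

*Upper bound.* First let $p>1$. Take a $(1/n)$-net $\mathcal N\subset\Theta$ with $|\mathcal N|\le(3n)^d$. We use the product weights of [5],
$$
W_i(\theta)=\prod_{j\le i}(1+\eta Z_j(\theta)),\qquad\eta=2^{-p-1}/\sqrt n.
$$
Let $f_i(x)$ be the root in $[-1,1]$ of the continuous, strictly decreasing function
$$
y\mapsto\sum_{\theta\in\mathcal N}W_{i-1}(\theta)\,\psi(f_\theta(x)-y).
$$
The total weight is then constant in $i$, so $W_n(\theta)\le|\mathcal N|$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, every $\theta\in\mathcal N$ satisfies
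$$
\sum_iZ_i(\theta)\le2^{p+2}\sqrt n\,d\log(3n).
$$
Lemma 2 proves the claim.

For $p=1$, run this procedure with exponent $p'=1+\varepsilon/8$ and accuracy $\varepsilon/2$. The bounds above are uniform over $p'\in(1,2]$. For $|h|\le2$, we have $\|h\|_1\le\|h\|_{p'}\le\|h\|_1+2(p'-1)$. Together with $c_{p'}\le2=c_1$, this gives (1).

*Optimality.* Let $C<c_p$. Choose a bounded $\xi$ with nonzero mean and $\|\xi-\mathbb E\xi\|_p>C\|\xi\|_p$. Scale it to have mean $-1$, and set $Z=\xi+1$. Then $\mathbb EZ=0$ and $\|Z\|_p>C\|Z-1\|_p$.

Let $X$ be uniform on the points $x_j=(\frac12,\frac j{2M})$, $1\le j\le M$. Use labels in $\{\pm1\}$ with $f_0(x_j)=\sigma\lambda Z_j$. Here $\sigma$ is a uniform sign, the $Z_j$ are independent copies of $Z$, and $\lambda>0$ is a small constant.

Fix $\varepsilon<\lambda(\|Z\|_p-C\|Z-1\|_p)$, which fixes the sample size, and let $M\to\infty$. With probability tending to one, no point is sampled twice. On that event, the labels are uniform signs, independent of $\sigma$ and of the unsampled $Z_j$. Hoeffding's inequality gives $\|\hat f-f_0\|_p^p=e_\sigma+o_P(1)$, where
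$$
e_\pm=\frac1M\sum_j\mathbb E_Z|\hat f(x_j)\mp\lambda Z|^p.
$$
By convexity, $e_++e_-\ge2\lambda^p\|Z\|_p^p$. The error is thus at least $\lambda\|Z\|_p-o(1)$ with probability at least $1/2-o(1)$. The comparator $\theta=(2\sigma\lambda,0)$ has error $\lambda\|Z-1\|_p+o_P(1)$. Hence (1) fails with probability greater than $1/3$ on some instance. ∎

## C Proof of Lower Bounds

Let $q$ be a power of two, and let $\operatorname{tr}$ denote the trace to $\mathbb F_2$. The characters of $\mathbb F_q^{t\times t}$ are
$$
\chi_B(A)=(-1)^{\operatorname{tr}\sum_{ij}B_{ij}A_{ij}}.
$$
Every real function on this space has an expansion $g=\sum_B\hat g(B)\chi_B$, and its *spectrum* is the support of $\hat g$. Norms of such functions refer to the uniform measure.

**Definition 1.** Let $r,k,\ell$ be positive integers with $k^2\le\ell$, and let $1\le C\le q^\ell$. A *hard pair* with parameters $(q,r,k,\ell,C)$ consists of functions $g,v:\mathbb F_q^{t\times t}\to\mathbb R$, for some $k\le t\le\ell$, with the following properties.

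- (a) Both spectra lie in a subspace $\mathcal B$ of dimension at most $\ell$. Moreover, $\sum_B|\hat g(B)|\le1$ and $\sum_B|\hat v(B)|\le1$.
- (b) Matrices in the spectrum of $g$ have rank at least $k$. Those in the spectrum of $v$ have rank at most $r$.
- (c) $\|g\|_p\ge C\|g-v\|_p+q^{-\ell}$.

Up to scaling, $g$ will be the regression function and $v$ its linear approximation.

**Proposition 2.** *Given a hard pair and an integer $N\ge100p\ell$, set*
$$
d=q^{2(r+2)N},\qquad m=2kN\log_2q.
$$
*Suppose an algorithm guarantees (1) with probability $2/3$ in dimension $d$, with constant $C$ and $\varepsilon=d^{-2}$.*

- *(i) If training and evaluation take time $T$, then a randomized circuit of size $(dT)^{O(1)}$ solves LPN in dimension $m$ with probability at least $1/2$.*
- *(ii) If the algorithm makes $Q\ge1$ statistical queries of tolerance $\tau\le1$, then $Q/\tau^2\ge d^{k/(r+2)-O(1)}$.*

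*The implied constants are absolute.*

**Lemma 3.** *Let $1\le p<2$ and $r=\lceil6/(2-p)\rceil$. For every $k>r$ and every $q$, there is a hard pair with parameters $(q,r,k,5k^2,q)$.*

**Lemma 4.** *Suppose $p>2$ is not an even integer. For all large $k$, there is a hard pair with parameters $(2,1,k,7k^2,c_p+2^{-10k})$.*

We first deduce the theorems, and then prove these three statements.

### C.1 Proofs of Theorems 2, 3 and 4

*Theorem 3.* Choose $\nu'\in(\nu,3-2/\zeta)$ and let $b=2\nu'/(1-\nu')$. Apply Lemma 3 and Proposition 2 with $\log_2q=\lceil k^b\rceil$ and $N=\lceil100p\ell\rceil$. As $k\to\infty$, we have $\log d\asymp k^{2+b}$ and $m\asymp k^{3+b}$. Therefore
$$
\log q\asymp(\log d)^{\nu'},\qquad\log d\asymp m^{2/(3-\nu')}=o(m^\zeta).
$$
A polynomial-time algorithm with factor $2^{(\log_2d)^\nu}$ has factor at most $q$ for large $k$. It would give LPN circuits of size $2^{o(m^\zeta)}$, contradicting Assumption A.

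*Theorem 2.* Theorem 1 covers even $p$. For other $p$, use Lemma 3 with $q=2$ if $p<2$, and Lemma 4 if $p>2$. In both cases $C\ge c_p$. With $N=\lceil100p\ell\rceil$, we have $\log d\asymp k^2$ and $m\asymp k^3$. A polynomial-time algorithm with factor $c_p$ would give LPN circuits of size $2^{O(m^{2/3})}$, again contradicting Assumption A.

*Theorem 4.* Take $k\asymp\beta$ large enough that the relevant lemma applies and the exponent in Proposition 2(ii) exceeds $3\beta$. If $p<2$, take $N=\lceil100p\ell\rceil\asymp\beta^2$ and let $q\to\infty$, noting that $C=q=d^{1/(2(r+2)N)}$. If $p>2$, use Lemma 4 and let $N\to\infty$. ∎

### C.2 Proof of Lemma 3

Take $t=k$. We use the $q$-binomial theorem,
$$
\sum_{j=0}^iq^{\binom j2}\binom ij_qz^j=\prod_{l=0}^{i-1}(1+q^lz), \tag{4}
$$
and the standard bound $\binom kj_q\le4q^{j(k-j)}$.

Let $K_j(A)$ be the number of $j$-dimensional subspaces of $\ker A$, and let $\operatorname{row}(B)$ be the row space of $B$. For a subspace $W\subseteq\mathbb F_q^k$ of dimension $j$, summing over each row of $B$ separately gives
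$$
\sum_{B:\ \operatorname{row}(B)\subseteq W}\chi_B(A)=q^{kj}\,\mathbf 1\{W\subseteq\ker A\}. \tag{5}
$$
So the spectrum of $K_j$ contains only matrices of rank at most $j$, and
$$
\mathbb P(\dim\ker A\ge j)\le\mathbb EK_j=\binom kj_qq^{-kj}\le4q^{-j^2}. \tag{6}
$$
Define
$$
g_0=\sum_{j=0}^k(-1)^jq^{j(j+1)/2}K_j,\qquad v_0=\sum_{j=0}^r(-1)^jq^{j(j+1)/2}K_j.
$$
Matrices in the spectrum of $v_0$ have rank at most $r$.

To find the spectrum of $g_0$, apply (4) with $z=-1$ to the subspaces containing $\operatorname{row}(B)$. This gives
$$
\mathbf 1\{B\text{ invertible}\}=\sum_{W\supseteq\operatorname{row}(B)}(-1)^{k-\dim W}q^{\binom{k-\dim W}2}.
$$
Multiply by $\chi_B$, sum over $B$, and use (5). Since $\binom{k-j}2+kj=\binom k2+j(j+1)/2$, we obtain
$$
\sum_{B\text{ invertible}}\chi_B=(-1)^kq^{\binom k2}g_0.
$$
Thus every matrix in the spectrum of $g_0$ has rank $k$.

Now suppose $\dim\ker A=i$. By (4), $g_0(A)=\prod_{l=1}^i(1-q^l)$, so $\|g_0\|_p\ge1$. Each of $|g_0(A)|$, $|v_0(A)|$ and $|g_0(A)-v_0(A)|$ is at most
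$$
\prod_{l=1}^i(1+q^l)\le3q^{i(i+1)/2},
$$
and $g_0(A)=v_0(A)$ if $i\le r$. For $i>r$, the choice of $r$ gives $i^2-pi(i+1)/2\ge2i$. Using (6) and $r\ge6$,
$$
\|g_0-v_0\|_p^p\le36\sum_{i>r}q^{pi(i+1)/2-i^2}\le72q^{-14}\le q^{-4}.
$$
Hence $\|g_0-v_0\|_p\le q^{-2}$, and $\|g_0\|_p\ge q\|g_0-v_0\|_p+\frac12$.

Each function has $q^{k^2}$ Fourier coefficients, of size at most $3q^{k(k+1)/2}$. Dividing both functions by $q^{4k^2}$ yields a hard pair with $\ell=5k^2$. ∎

### C.3 Proof of Lemma 4

Since $c_p>1$, the two-valued maximizer in the definition of $c_p$ has nonzero mean. After scaling and centering it, we obtain a two-valued $Z$ with $\mathbb EZ=0$ and $\|Z\|_p=c_p\|Z-1\|_p$. Let
$$
D(u,w)=\kappa\psi(w)u-|u|^p+c_p^p|u-w|^p,
$$
which is nonnegative by Lemma 1. Since $\mathbb ED(Z,1)=0$, homogeneity gives $D(w\xi,w)=0$ for both values $\xi$ of $Z$ and all $w$. These zeros are minima of $D(\cdot,w)$, which is twice continuously differentiable because $p>2$. Thus, for $|w|\le k+1$ and $|e|\le1$,
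$$
D(w\xi+e,w)\le O(k^p)\,e^2. \tag{7}
$$

Take $q=2$ and $t=k+4k^2$, and let $\mathcal B$ be the diagonal matrices. Our functions depend only on the independent signs $z_i=(-1)^{A_{ii}}$, so rank equals monomial degree. Let $J$ count the negative signs among $z_1,\dots,z_k$, and let $\chi=z_1\cdots z_k=(-1)^J$. Define the degree-one function
$$
v_0=\begin{cases}J+1&\text{if }p\text{ is not an integer},\\ J-\frac12&\text{if }p\text{ is odd}.\end{cases}
$$

We claim that $b:=\mathbb E[\psi(v_0)\chi]$ satisfies $|b|\ge8^{-k}$ for large $k$. Up to sign, $2^kb$ is a $k$th finite difference of $\psi$. If $p$ is not an integer, the mean value theorem for differences gives $x\in[1,k+1]$ with
$$
2^k|b|=|(p-1)\cdots(p-k)|\,x^{p-1-k}\ge c\,\frac{(k-\lceil p\rceil)!}{(k+1)^k}\ge c\,k^{-\lceil p\rceil}\exp(-k),
$$
where $c>0$ depends on $p$. If $p$ is odd, then $\psi(v_0)=v_0^{p-1}$ except at $J=0$, where the sign is reversed. For $k\ge p$, the polynomial has zero $k$th difference, so $2^k|b|=2^{2-p}$. This proves the claim.

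Split the remaining signs into $4k$ blocks of size $k$. The block parities are $4k$ independent uniform bits. As a function of these bits, choose $Z'$ with the same two values as $Z$ and with probabilities within $2^{-4k}$ of those of $Z$. Then $\mu=\mathbb EZ'$ satisfies $|\mu|=O(2^{-4k})$. Set
$$
g_0=v_0\,(Z'-\mu)+2^{-4k}\operatorname{sign}(b)\,\chi.
$$
Every monomial of the first term contains a whole block. So all monomials of $g_0$ have degree at least $k$.

By independence, $\mathbb E[\psi(v_0)g_0]=2^{-4k}|b|\ge2^{-7k}$. Also, $|g_0-v_0Z'|=O(k2^{-4k})$. Using (7) and $\kappa\ge1$, for large $k$ we get
$$
\|g_0\|_p^p-c_p^p\|g_0-v_0\|_p^p=\kappa\,\mathbb E[\psi(v_0)g_0]-\mathbb ED(g_0,v_0)\ge2^{-7k}-O(k^{p+2}2^{-8k})\ge2^{-8k}.
$$
Both functions are bounded by $O(k)$, so $\|g_0\|_p-c_p\|g_0-v_0\|_p\ge2^{-9k}$. It follows that
$$
\|g_0\|_p\ge(c_p+2^{-10k})\|g_0-v_0\|_p+2^{-10k}.
$$
Each function has at most $2^{5k^2}$ nonzero Fourier coefficients, of size $O(k)$. Dividing both by $2^{6k^2}$ yields a hard pair with $\ell=7k^2$. ∎

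### C.4 Proof of Proposition 2

We turn LPN examples into regression examples, and then decode the secret from the learner's output. Write $\Delta=q^{-\ell}$.

**Step 1: Normalizing the pair.** Round all Fourier coefficients toward zero to multiples of $q^{-N}$. This changes $g$ and $v$ by at most $q^{\ell-N}$ pointwise, and so reduces the gap in (c) by at most $(2C+1)q^{\ell-N}\le\Delta/4$.

Next, add one row and one column to the matrices, and multiply both functions by $(-1)^{\operatorname{tr}A_{t+1,t+1}}$. The norms are unchanged, the ranks in both spectra increase by one, and now $\mathbb E\psi(g)=0$. We keep the same names, so that $t\le\ell+1$, $|\mathcal B|\le q^{\ell+1}$, and $|g|,|v|\le1$.

**Step 2: The hidden matrix.** Let $F=\mathbb F_{q^N}$. Using dual bases, view the LPN vectors $s$ and $a$ as elements of $F^{2k}$, with parity
$$
\chi_s(a)=(-1)^{\operatorname{tr}\sum_{h=0}^{2k-1}s_ha_h}.
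$$
Assume $s\ne0$, which fails with probability $2^{-m}$. Define the $\mathbb F_q$-linear polynomial $L_s(w)=\sum_{h<2k}s_hw^{q^h}$.

Let $\Omega$ be the set of $\omega=(u,w)\in F^t\times F^t$ such that each of the two tuples is linearly independent over $\mathbb F_q$. It contains all but at most a $2q^{t-N}$ fraction of $F^{2t}$. Define
$$
A_s(\omega)_{ij}=\operatorname{Tr}_{F/\mathbb F_q}\big(u_iL_s(w_j)\big),\qquad E_B(\omega)=\sum_{i,j}B_{ij}\,u_i\otimes w_j\in F\otimes_{\mathbb F_q}F.
$$
Let $\sigma:F\otimes_{\mathbb F_q}F\to F^{2k}$ be the linear map with $\sigma(u\otimes w)=(uw^{q^h})_{h<2k}$. Transitivity of the trace gives
$$
\chi_B(A_s(\omega))=\chi_s\big(\sigma(E_B(\omega))\big). \tag{8}
$$
If $B$ has rank $j$, invertible $\mathbb F_q$-linear changes of the two tuples bring $E_B$ to the *diagonal form* $\sum_{i\le j}u_i\otimes w_i$. These changes preserve the uniform measures on $F^{2t}$ and on $\Omega$.

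For $B\neq0$ and $\omega$ uniform on $F^{2t}$, the diagonal form gives
$$
\mathbb E\chi_B(A_s(\omega))=\mathbb P(L_s(w_1)=0)^j\le q^{2k-N},
$$
because $L_s$ is nonzero and has degree less than $q^{2k}$. Conditioning on $\Omega$ changes this expectation by at most $4q^{t-N}$. Sum over nonzero $B\in\mathcal B$. For $\omega$ uniform on $\Omega$ and any function $\varphi$ with spectrum in $\mathcal B$, we obtain
$$
|\mathbb E\varphi(A_s(\omega))-\mathbb E\varphi|\le q^{7\ell-N}\|\varphi\|_\infty\le q^{-N/2}\|\varphi\|_\infty.
$$

Functions with spectrum in $\mathcal B$ are those that are constant on cosets of the annihilator of $\mathcal B$. They include $|g|^p$, $|g-v|^p$ and $\psi(g)$. Write $G(\omega)=g(A_s(\omega))$ and $V(\omega)=v(A_s(\omega))$. Since $(2C+1)q^{-N/(2p)}\le\Delta/4$, their norms on $\Omega$ satisfy
$$
\|G\|_p\ge C\|G-V\|_p+\Delta/2. \tag{9}
$$

**Step 3: The regression problem.** Use one coordinate, with basis vector $e_E$, for each tensor $E$ of rank at most $r+1$. There are at most $q^{2(r+1)N}$ of these. Use further coordinates for the binary encoding of $\omega$, and pad with zeros to dimension $d$. Set
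$$
x(\omega)=\frac12\Big(\sum_B\hat v(B)\,e_{E_B(\omega)},\ \ q^{-N}\operatorname{bits}(\omega)\Big),
$$
where the sum is over the spectrum of $v$. This map is injective, does not depend on $s$, and satisfies $\|x(\omega)\|_2\le1$.

Let $\theta_E=\chi_s(\sigma(E))/d$, with all other coordinates of $\theta$ zero, and put $\lambda=1/(2d)$. Then $\|\theta\|_1\le1$, and (8) gives $f_\theta(x(\omega))=\lambda V(\omega)$.

To generate labels, we use the following lemma, proved in Appendix C.5.

**Lemma 5.** *For every $B$ of rank at least $k$, there is a randomized procedure running in time $d^{O(1)}$ that, given $a\in F^{2k}$, either rejects or returns $\omega\in\Omega$ with $\sigma(E_B(\omega))=a$. If $a$ is uniform, each $\omega\in\Omega$ is returned with probability $|F|^{-2t}/|GL_k(\mathbb F_q)|$.*

The acceptance probability is thus a known number $\pi\ge q^{-k^2}/2\ge1/d$, the same for all $B$.

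To produce one regression example, choose each $B$ with probability $|\hat g(B)|/d$. Run the procedure on fresh LPN examples $(a,y)$ until it accepts, and output $(x(\omega),\operatorname{sign}(\hat g(B))\,y)$. With the remaining probability, output $x(\omega)$ for a uniform $\omega\in\Omega$, together with an independent uniform sign.

In every branch, $\omega$ is exactly uniform on $\Omega$. Since $\mathbb E[y\mid a]=\chi_s(a)/2$, identity (8) gives $f_0(x(\omega))=\lambda G(\omega)$. By Markov's inequality, $d^{O(1)}T$ LPN examples suffice to produce $T$ regression examples with probability $0.99$.

**Step 4: The learner's output predicts a character.** Suppose the learner succeeds. Let $H(\omega)$ be $\hat f(x(\omega))/\lambda$, clipped to $[-1,1]$. Clipping does not increase the distance to $G$. Since $\varepsilon\le\lambda\Delta/4$, inequalities (1) and (9) give
$$
\|H-G\|_p\le\|G\|_p-\Delta/4.
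$$
By Hölder's inequality,
$$
\mathbb E[\psi(G)H]\ge\|G\|_p^p-\|G\|_p^{p-1}\|G-H\|_p\ge(\Delta/4)^p.
$$
The function $\psi(g)$ has mean zero and at most $q^{\ell+1}$ nonzero Fourier coefficients, each of size at most one. Extend $H$ by zero outside $\Omega$. Then some nonzero $B\in\mathcal B$ satisfies
$$
\big|\mathbb E_{\omega\in F^{2t}}[H(\omega)\chi_B(A_s(\omega))]\big|\ge\tfrac12(\Delta/4)^pq^{-\ell-1}\ge\gamma:=q^{-6p\ell}. \tag{10}
$$

**Step 5: Recovering the secret.** We decode as one does for a Reed–Solomon code concatenated with a Hadamard code [24]. We try every nonzero $B\in\mathcal B$, so it suffices to consider one satisfying (10).

Pass to the diagonal form, and fix all variables except $(u_1,w_1)$ uniformly at random. With probability at least $\gamma/2$, the resulting restriction $H_1:F^2\to[-1,1]$ of $H$ satisfies
$$
\big|\mathbb E_{u,w\in F}\big[H_1(u,w)(-1)^{\operatorname{tr}(uL_s(w))}\big]\big|\ge\gamma/2.
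$$
By enumeration, compute
$$
\mathcal T=\Big\{(w,z)\in F^2:\big|\mathbb E_u\big[H_1(u,w)(-1)^{\operatorname{tr}(uz)}\big]\big|\ge\gamma/4\Big\}.
$$
Parseval's identity gives $|\mathcal T|\le16q^N/\gamma^2$. For a restriction as above, $\mathcal T$ contains $(w,L_s(w))$ for at least $\gamma q^N/4$ values of $w$.

Given $M$ distinct points of $F^2$, the Guruswami–Sudan algorithm [15] lists all polynomials of degree at most $D$ that pass through more than $\sqrt{DM}$ of them, in time polynomial in $M$ and $|F|$. Take $D=q^{2k}$ and $M=|\mathcal T|$. The list contains $L_s$ provided $q^N>256q^{2k}\gamma^{-4}$. This holds because $N\ge100p\ell>8+2k+24p\ell$.

Repeat the restriction $O(1/\gamma)$ times for each $B$. With probability $0.99$, we obtain a list of $d^{O(1)}$ candidates that contains $s$. Return the candidate that agrees best with $O(m)$ fresh LPN examples. By Hoeffding's inequality and a union bound over all secrets, this candidate is $s$ with probability $0.99$.

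The overall success probability is at least $2/3-0.03-2^{-m}>1/2$. With the pair and the field hard-wired, the circuit has size $(dT)^{O(1)}$. This proves (i).

**Step 6: Statistical queries.** Consider a query $\phi$ to the regression problem. By Step 3, its expectation is a known constant plus $\pi^{-1}\mathbb E\tilde\phi(a,y)$. Here $\tilde\phi\in[-1,1]$ averages $\phi$ over the choice of $B$ and one run of the procedure, counting rejections as zero. One LPN query of tolerance $\tau'=\tau/d$ therefore simulates $\phi$. Each final candidate can be tested with one more query. So $Q'=Q+d^{O(1)}$ queries identify $s$ with probability at least $1/2$.

We finish with the usual argument for parities [16]. A query $\phi_0(a)+y\phi_1(a)$ has expectation $\mathbb E\phi_0+\hat\phi_1(s)/2$. By Parseval's identity, the answer $\mathbb E\phi_0$ is valid for all but at most $1/\tau'^2$ secrets. An oracle that gives this answer whenever it is valid limits the success probability to $(Q'/\tau'^2+1)2^{-m}$. Since $2^m=d^{k/(r+2)}$, claim (ii) follows. ∎

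### C.5 Proof of Lemma 5

We use two standard facts [19, Section 3.4]. If $w_1,\dots,w_k\in F$ are linearly independent over $\mathbb F_q$, then the Moore matrix $(w_i^{q^l})_{1\le i\le k,\ 0\le l<k}$ is invertible. Moreover, the polynomial
$$
\Lambda(x)=\prod_{z\in\operatorname{span}(w_1,\dots,w_k)}(x-z)
$$
has the form $\sum_{l=0}^k\lambda_lx^{q^l}$, with $\lambda_k=1$.

For $a'\in F^{2k}$, let $\mathcal S(a')$ be the set of pairs of linearly independent $k$-tuples satisfying
$$
\sum_{i=1}^ku_iw_i^{q^h}=a'_h\qquad(0\le h<2k). \tag{11}
$$
We first show that $\mathcal S(a')$ is either empty or has exactly $|GL_k(\mathbb F_q)|$ elements, and that we can sample from it uniformly. The calculation is syndrome decoding for a Gabidulin code [12].

Suppose $(u,w)\in\mathcal S(a')$. The map $x\mapsto x^q$ is an automorphism of $F$, so for $0\le h<k$ and $0\le l\le k$,
$$
(a'_{h+l})^{q^{-h}}=\sum_iu_i^{q^{-h}}w_i^{q^l}.
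$$
Since $\Lambda(w_i)=0$, it follows that
$$
\sum_{l=0}^k\lambda_l\,(a'_{h+l})^{q^{-h}}=0\qquad(0\le h<k).
$$
This is a linear system for $\lambda_0,\dots,\lambda_{k-1}$. Up to transposition and the order of rows, its matrix is a product of two invertible Moore matrices. Thus $a'$ determines $\Lambda$, and hence the span of $w$.

For each ordered basis of that span, the first $k$ equations in (11) determine $u$. This $u$ is the image of the original tuple under the dual change of basis, so it is independent and satisfies all of (11). The count follows.

To sample, solve for $\Lambda$, find its roots by enumeration, choose a uniform ordered basis of the root space, and solve for $u$. Reject if any step fails or the result is not in $\mathcal S(a')$.

Now put $B$ in diagonal form, with rank $j\ge k$. Draw $(u_i,w_i)_{k<i\le t}$ uniformly, and set
$$
a'=a-\sum_{k<i\le j}\sigma(u_i\otimes w_i).
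$$
Draw the first $k$ pairs uniformly from $\mathcal S(a')$. Reject if that set is empty or if the resulting $\omega$ is not in $\Omega$. Every returned $\omega$ satisfies $\sigma(E_B(\omega))=a$. If $a$ is uniform, then $a'$ is uniform and independent of the last $t-k$ pairs. Each $\omega\in\Omega$ is therefore returned with probability
$$
\frac{|F|^{-2(t-k)}\,|F|^{-2k}}{|GL_k(\mathbb F_q)|}=\frac{|F|^{-2t}}{|GL_k(\mathbb F_q)|}.\qquad∎
$$
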